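# (1+1) Genetic Programming Can Boost Many Weak, Conditionally Independent Variables to Arbitrarily Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic programming (GP) with AND, OR and all literals is known to evolve conjunctions and disjunctions with polynomially small error, a task for which one gate over logarithmically many literals suffices. We prove that the same system, RLS-GP, can also build large and deeply nested programs. We consider balanced two-class problems whose $n$ variables are independent given the class and have probabilities bounded away from 0 and 1. All variables have strength (absolute log-odds ratio) at most $\gamma\le1$, and a constant fraction have strength $\Omega(\gamma)$. Under a diversity condition on the variables, RLS-GP reaches error $\varepsilon$ with probability $1-\delta$ after $T=(\ln(1/\varepsilon)/(\gamma\delta))^{O(1)}$ iterations, provided that $n$ exceeds a constant multiple of $T^2/\delta$. With a sufficiently rich subtree mutation, the diversity condition is not needed. Both results hold for exact fitness evaluation and for training sets of polynomial size. As a consequence, on a mixture of two product distributions with margin $n^{-a}$, for a small constant $a>0$, RLS-GP evolves the majority function with any polynomially small error. Every polynomial-size solution of this problem has $\Omega(\log n/\log\log n)$ alternations between AND and OR. The proofs rest on a new inequality that bounds the error of a read-once formula in terms of the improvements available at its leaves.

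## 1 Introduction

Genetic programming searches for programs by making random changes to syntax trees and keeping those that improve the behaviour on examples (Koza, 1992). Its premise is that such changes can accumulate into a complex program whose structure nobody has specified. There is little rigorous evidence for this premise.

The first runtime analyses considered trees that are not executed (Durrett et al., 2011; see also Doerr et al., 2020). Their Majority benchmark counts the labels in a tree and is unrelated to the Boolean function studied below. For executable programs, Mambrini and Oliveto (2016) and Lissovoi and Oliveto (2019) proved that conjunctions can be evolved from AND gates, and Dang et al. (2026) did so for Cartesian GP. Moraglio et al. (2013) analysed more general Boolean targets, but with mutation operators designed to have a prescribed semantic effect.

Doerr, Lissovoi and Oliveto (2023) considered a system able to express every Boolean function. They showed that RLS-GP with AND, OR and all $2n$ literals evolves conjunctions and disjunctions with any polynomially small error. However, the programs constructed in that result consist of $O(\log n)$ literals joined by one type of gate. As they point out, even a constant program generalises well on these targets, and they ask for analyses of more complex ones. It thus remained unknown whether this system can make use of its expressive power.

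In this paper, we show that it can. We consider classification problems with many weakly informative variables that are independent given the class, as in the naive Bayes model. A limited amount of dependence is also allowed. Each variable has an advantage of $O(\gamma)$ over guessing, and a constant fraction have advantage $\Omega(\gamma)$. The algorithm is not told which variables are useful or which must be negated.

We first prove that RLS-GP, without modification, reduces the error to $\varepsilon$ in a number of iterations polynomial in $1/\gamma$ and $\log(1/\varepsilon)$. We require balanced classes, probabilities bounded away from 0 and 1, and enough variables that none is likely to be drawn twice. We also require that the variables are *diverse*: roughly, no literal is the most informative one both when it is true and when it is false. If the mutation operator is replaced by standard subtree mutation that can generate all trees up to a sufficiently large constant size, diversity is not needed. The degree of our polynomial is large, but $\Omega(\gamma^{-2}\log(1/\varepsilon))$ iterations are necessary.

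We then extend the result to training sets of polynomial size, either fixed or resampled in each iteration. Finally, we apply it to the majority function on inputs with a polynomially small margin. To our knowledge, this is the first polynomial runtime bound for GP with a standard syntactic mutation on a Boolean problem that has no polynomial-size solution of bounded alternation depth.

A purpose-built learner would solve these problems by a weighted vote, and it is classical that suitable AND/OR formulas exist. They are the amplifiers of Moore and Shannon (1956) and Valiant (1984), and the case of identically distributed variables is the coin problem (Brody and Verbin, 2010). Papadimitriou et al. (2016) grow amplifiers at random from building blocks whose frequencies are tuned to the desired threshold. Boosting algorithms (Schapire, 1990) combine weak predictors without independence assumptions, but do so by changing the distribution of the examples. GP has neither a prescribed structure nor any reweighting. It sees only the total error, and it keeps every improving change, however poor the resulting structure may be. The closest analysis of a greedy process that we know is that of Kearns and Mansour (1999) for decision trees, whose bounds are exponential in $1/\gamma^2$.

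To prove our results, we show that *every* read-once tree can be improved. If $R$ is twice its error, then the gains available at its leaves sum to at least a constant times $R\ln(1/R)$, whatever its size and shape. This follows from a potential that is subadditive over both AND and OR nodes. Drift of order $R\ln(1/R)$ is a counterpart, for small errors, of the super-multiplicative drift of Doerr et al. (2023). It describes both the initial growth of a tiny advantage and the later decay of the error.

## 2 Preliminaries

Programs are binary trees with functions from $F=\{\mathrm{AND},\mathrm{OR}\}$ and leaves from $L=\{x_1,\dots,x_n,\bar x_1,\dots,\bar x_n\}$. We analyse Algorithm 1 with any size limit $\ell\ge n$, including $\ell=\infty$. We write $X^t$ for its tree after iteration $t$, and $\lg$ for the binary logarithm.

> **Algorithm 1** (GP with tree size limit $\ell$).
> 1. In iteration 1, let $X$ be a uniformly random literal.
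> 2. In each later iteration, create $X'$ by mutating $X$. Replace $X$ by $X'$ if $X'$ has at most $\ell$ leaves and its measured error is at most that of $X$.

*RLS-GP* uses HVL-Prime with subtree deletion (Doerr et al., 2023). This operator applies one of the following three operations, with all choices made uniformly.

- *Insertion* replaces the subtree $v$ at a random node by $v\wedge l$ or $v\vee l$, for a random $l\in L$.
- *Deletion* replaces the parent of a random node by the sibling of that node. It has no effect at the root.
- *Substitution* relabels a random leaf with a random $l\in L$.

*Subtree-GP* uses subtree mutation (Koza, 1992), which replaces the subtree at a uniformly random node by a random tree. The *skeleton* of the new tree, that is, its shape and function labels, is drawn from a fixed distribution with finite support. Its leaves are drawn independently and uniformly from $L$. The operator is *$K$-rich* if every skeleton with at most $K$ leaves has positive probability.

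Let the constant $k$ be the largest number of literals drawn in one mutation, so $k=1$ for RLS-GP. All trees created up to iteration $t$ have at most $kt$ leaves.

An example is a pair $(x,y)$, where $x\in\{0,1\}^n$ and the class $y$ is uniform on $\{0,1\}$. For a program or literal $g$, define
$$g_0=\Pr[g(x)=1\mid y=0],\qquad g_1=\Pr[g(x)=1\mid y=1],$$
$$\operatorname{adv}(g)=g_1-g_0,\qquad R(g)=1-\operatorname{adv}(g).$$
The *generalisation error* $\Pr[g(x)\ne y]$ equals $R(g)/2$. For a literal $l$, let
$$\alpha(l)=\ln\frac{l_1}{l_0},\qquad \beta(l)=\ln\frac{1-l_0}{1-l_1},\qquad \lambda(l)=\alpha(l)+\beta(l).$$
Thus $\alpha(l)$ and $\beta(l)$ measure the evidence that $l$ provides when it is true and when it is false, and $\lambda(l)$ is its log-odds ratio.

**Definition 1.** Let $0<\gamma\le1$, $0<\eta\le1/2$ and $D\ge1$. A distribution of examples is *$(\gamma,\eta,D)$-weak* if the following hold.

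- (W1) There is a graph on the variables, of maximum degree at most $D-1$, such that any set of pairwise non-adjacent variables is mutually independent given $y$.
- (W2) Every literal satisfies $l_0,l_1\in[\eta,1-\eta]$ and $|\lambda(l)|\le\gamma$.
- (W3) At least an $\eta$ fraction of the literals satisfy $\lambda(l)\ge\eta\gamma$. We call these *good*.

It is *diverse* if in addition:

- (W4) There are $\alpha^*,\beta^*\ge0$ such that at least an $\eta$ fraction of the literals have $\alpha(l)\ge\alpha^*$, at least an $\eta$ fraction have $\beta(l)\ge\beta^*$, and every literal has $\lambda(l)\le\alpha^*+\beta^*-\eta\gamma$.

We treat $\eta$ as a constant, while $\gamma$ and $D$ may depend on $n$. Conditional independence is the case $D=1$.

The numbers $\alpha(l)$ and $\beta(l)$ have the same sign, so both lie in $[-\gamma,\gamma]$. From $\lambda(l)=\int_{l_0}^{l_1}\frac{dz}{z(1-z)}$ we obtain
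$$|\operatorname{adv}(l)|\le\gamma/4\ \text{ for every }l,\qquad \operatorname{adv}(l)\ge\eta^2\gamma/2\ \text{ for good }l.\tag{1}$$
Comparing this integral with $\alpha(l)=\int_{l_0}^{l_1}\frac{dz}{z}$ and $\beta(l)=\int_{l_0}^{l_1}\frac{dz}{1-z}$ gives
$$\alpha(l)\ge(1-l_1)\lambda(l),\qquad\beta(l)\ge l_0\lambda(l)\qquad\text{if }\lambda(l)\ge0.\tag{2}$$
Hence (W4) holds if, for some $z$, an $\eta$ fraction of the literals have $\lambda(l)=\gamma$ and $l_1\le z$, and an $\eta$ fraction have $\lambda(l)=\gamma$ and $l_0\ge z+\eta$. In other words, it suffices that the strongest literals occur with different frequencies.

Our main example is the distribution $\mu_{q,\theta}$, defined for even $n$ and $0<\theta<q\le1/2$. Given $y$, the variables are independent. The first half are true with probability $q\pm\theta$ and the second half with probability $1-q\pm\theta$, where the sign is positive if $y=1$ and negative if $y=0$. The case $q=1/2$ is the coin problem, which is not diverse.

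All our positive results hold however ties in the measured error are broken. In that generality, (W4) cannot simply be omitted for RLS-GP.

**Theorem 1.** *On $\mu_{1/2,\theta}$, the variant of RLS-GP that measures the generalisation error exactly and rejects ties keeps error $1/2-\theta$ forever with probability at least $1/2$.*

*Proof.* With probability $1/2$, the first tree is a positive literal $x_i$, with advantage $2\theta$. The trees $x_j$, $x_i\wedge x_j$ and $x_i\vee x_j$ also have advantage $2\theta$. The trees $\bar x_j$, $x_i\wedge\bar x_j$ and $x_i\vee\bar x_j$ have advantage at most 0. So no offspring is accepted. ∎

We call a tree *independent* if its leaves contain distinct and pairwise non-adjacent variables. A literal is *fresh* for a tree if its variable is neither in the tree nor adjacent to a variable in it. For a tree with $m$ leaves, at most an $mD/n$ fraction of the literals are not fresh.

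Let $X$ be independent, and identify each node with its subtree. For $y\in\{0,1\}$, let $\sigma_y(v)$ be the probability, in class $y$, that flipping the value of node $v$ flips the output. It is 1 at the root. If $v$ has children $g$ and $h$, then
$$\sigma_y(g)=\sigma_y(v)\,h_y\ \text{ if }v=g\wedge h,\qquad \sigma_y(g)=\sigma_y(v)(1-h_y)\ \text{ if }v=g\vee h.$$
The probability $X_y$ is an affine function of $v_y$ with slope $\sigma_y(v)>0$. Thus, if replacing $v$ by a tree $g$ produces an independent tree $X'$, the *gain* is
$$\operatorname{adv}(X')-\operatorname{adv}(X)=\sigma_1(v)(g_1-v_1)-\sigma_0(v)(g_0-v_0).\tag{3}$$
The *weight* of a leaf $u$ is
$$W(u)=|\sigma_1(u)-\sigma_0(u)|+\gamma\max\{\sigma_0(u),\sigma_1(u)\}.$$

We will also use *duality*. Replacing every pair $(v_0,v_1)$ by $(1-v_1,1-v_0)$ exchanges AND with OR and $\sigma_0$ with $\sigma_1$. It preserves $\operatorname{adv}$ and $\lambda$.

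## 3 Weighted truth table

In this section, the algorithm measures the generalisation error exactly, as it would by evaluating the complete truth table with each row weighted by its probability.

We begin with lower bounds on the programs that must be evolved. The arguments are standard; see O'Donnell and Wimmer (2007) and Cohen et al. (2014) for closely related depth bounds. The *alternation depth* of a tree is its depth after adjacent gates of the same type have been merged.

**Theorem 2.** *On a $(\gamma,\eta,1)$-weak distribution, let a program with $m$ leaves and alternation depth $d$ have generalisation error at most $\varepsilon\le1/8$. Then $m\ge16\gamma^{-2}\ln\frac1{4\varepsilon}$ and $(C_0\lg 2m)^{d-1}\ge\eta/\gamma$, where $C_0$ is an absolute constant.*

*Proof.* Let $P_0,P_1$ be the laws of the program's variables in the two classes. By the Cauchy–Schwarz inequality,
$$\varepsilon\ge\tfrac12\sum\min\{P_0,P_1\}\ge\tfrac14\Big(\sum\sqrt{P_0P_1}\Big)^2.$$
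The last sum factorises over the variables. A variable with log-odds $z$ and $z+\lambda$ in the two classes contributes the factor $\exp\big(\psi(z+\lambda/2)-\frac{\psi(z)+\psi(z+\lambda)}2\big)$, where $\psi(z)=\ln(1+e^z)$. Since $\psi''\le1/4$, this factor is at least $e^{-\gamma^2/32}$. The first claim follows.

Boppana (1997) proved that an AND/OR circuit of size $m$ and depth $d$ has average sensitivity at most $S=(C_0\lg2m)^{d-1}$. That is, on a uniformly random input, the expected number of variables whose flip changes the output is at most $S$. A product measure with marginals in $[\eta,1-\eta]$ can be generated by making each variable a fair coin with probability $2\eta$, and otherwise fixing it to a suitably chosen random value. Applying Boppana's bound to the restricted circuit shows that the expected sensitivity under such a measure is at most $S/(2\eta)$. Now move the marginals linearly from class 0 to class 1. By (1), the acceptance probability changes at rate at most $\gamma S/(8\eta)$. It must change by at least $3/4$, which gives the second claim. ∎

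For the upper bound, the probability of mutating a particular node may be as small as order $1/t$ in iteration $t$. The following drift theorem handles this slowdown. Accumulating relative gains of order $1/t$ is also the idea of Kearns and Mansour (1999).

**Theorem 3.** *Let $p,\rho\in(0,1]$ and $z_0>0$. Let $z_0\le Z_1\le Z_2\le\cdots$ be a random process that may take the value $\infty$. Suppose that for every history up to time $t$ with $Z_t<\infty$, there are finitely many disjoint events $B_i$ and numbers $d_i\ge0$ such that*

- *each $B_i$ has conditional probability at least $p/t$,*
- *$Z_{t+1}\ge Z_t+d_i$ on $B_i$, and*
- *$\sum_id_i\ge\rho Z_t$.*

*Then $\Pr[Z_T\le z]\le(z/z_0)\,T^{-p\rho/2}$ for all $T\ge1$ and $z>0$.*

*Proof.* Let $1/\infty=0$. For a history with $Z_t<\infty$, we have
$$\sum_i\frac{d_i}{Z_t+d_i}\ge\frac{\sum_id_i}{Z_t+\sum_id_i}\ge\frac\rho2.$$
As the process never decreases, the conditional expectation of $1/Z_{t+1}$ is at most
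$$\frac1{Z_t}\Big(1-\frac pt\sum_i\frac{d_i}{Z_t+d_i}\Big)\le\frac1{Z_t}\,e^{-p\rho/(2t)}.$$
Since $\sum_{t<T}1/t\ge\ln T$, we get $E[1/Z_T]\le T^{-p\rho/2}/z_0$. Markov's inequality completes the proof. ∎

The next lemma is the core of the analysis. Moore and Shannon (1956) bounded the variance of a network's output by the sensitivities of its inputs under one product measure, which for trees can be proved by induction over the gates (see Papadimitriou et al., 2016). We need to compare two measures. The trees may be arbitrarily deep, so the induction must not lose even a constant factor at a gate.

**Lemma 1.** *For every independent tree $X$, with $R=R(X)$,*
$$R\ln\frac1R\ \le\sum_{u\text{ leaf}}\Big(|\sigma_1(u)-\sigma_0(u)|+\sigma_1(u)\,|\operatorname{adv}(u)|\Big)\ \le\sum_{u\text{ leaf}}W(u).$$

*Proof.* The second inequality follows from (1). For the first, define for each node $v$
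$$a(v)=\sigma_0(v)\,v_0,\qquad b(v)=\sigma_1(v)(1-v_1).$$
These are the probabilities, within the respective classes, of a false positive and of a false negative that flipping $v$ would correct. Let
$$\Psi(v)=a(v)\ln\frac{\sigma_0(v)}{a(v)+b(v)}+b(v)\ln\frac{\sigma_1(v)}{a(v)+b(v)}.$$
At the root, $\sigma_0=\sigma_1=1$ and $a+b=R$, so $\Psi=R\ln(1/R)$. We show that $\Psi$ is subadditive over the children of every node, and then bound it at the leaves.

Let $v=g\wedge h$. The product $\sigma_0(w)w_0$ has the same value $a$ for all three nodes $w\in\{v,g,h\}$. Likewise, $\sigma_1(w)w_1$ has a common value $P$. Put $z(w)=\ln(1/w_1)$. Then
$$\sigma_0(w)=a/w_0,\qquad b(w)=P\big(e^{z(w)}-1\big),\qquad\sigma_1(w)=b(w)+P.$$
Substituting gives $\Psi(w)=a\ln(1/w_0)+\varphi(z(w))$, where
$$\varphi(z)=a\ln a+b\ln(b+P)-(a+b)\ln(a+b),\qquad b=P(e^z-1).$$
Let $Q=(b+P)/(b+a)$. Using $db/dz=b+P$, we compute
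$$\varphi'(z)=(b+P)\ln Q-P,\qquad\varphi''(z)=(b+P)(\ln Q+1-Q)\le0.$$
Thus $\varphi$ is concave with $\varphi(0)=0$, and hence subadditive on $[0,\infty)$. Both $\ln(1/w_0)$ and $z(w)$ are additive over an AND node. Therefore $\Psi(v)\le\Psi(g)+\Psi(h)$.

Duality exchanges $a$ with $b$ and $\sigma_0$ with $\sigma_1$, so it preserves $\Psi$. The same inequality therefore holds at OR nodes. By induction,
$$R\ln(1/R)\le\sum_{u\text{ leaf}}\Psi(u).$$

Finally, consider a leaf $u$, omit it as an argument, and let $\omega=a/(a+b)$. Using $\ln z\le z-1$,
$$\begin{aligned}\Psi(u)&=\sigma_0u_0\ln\frac{\omega}{u_0}+\sigma_1(1-u_1)\ln\frac{1-\omega}{1-u_1}\\&\le\sigma_0(\omega-u_0)+\sigma_1(u_1-\omega)\\&=(\sigma_0-\sigma_1)(\omega-u_0)+\sigma_1\operatorname{adv}(u).\end{aligned}$$
Since $|\omega-u_0|\le1$, the lemma follows. ∎

We next show that a mutation at a leaf can gain a constant fraction of its weight. Lemma 1 gives little when the advantage is tiny, and nothing when it is negative. In these cases we use a mutation at the root.

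**Definition 2.** Let $0<c\le1$. A mutation operator is *$c$-improving* for a $(\gamma,\eta,D)$-weak distribution if the following hold for every independent tree $X$ with $m\le cn/D$ leaves.

- (I1) For each leaf $u$, with probability at least $c/m$ the operator selects $u$ and gains at least $cW(u)$.
- (I2) If $\operatorname{adv}(X)\le c\gamma$, then with probability at least $c/m$ the operator gains at least $c\gamma$.

**Lemma 2.** *HVL-Prime with subtree deletion is $(\eta^3/150)$-improving for every diverse $(\gamma,\eta,D)$-weak distribution.*

*Proof.* Let $c=\eta^3/150$. Fix a node, a function, and a set containing at least an $\eta$ fraction of the literals. At most a fraction $c\le\eta/2$ of all literals are not fresh. So the probability of an insertion at that node, with that function and a fresh literal from that set, is at least
$$\frac13\cdot\frac1{2m}\cdot\frac12\cdot\frac\eta2\ge\frac cm.$$

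For (I1), fix a leaf $u$. Write $\sigma_y=\sigma_y(u)$, $\sigma=\max\{\sigma_0,\sigma_1\}$ and $r=\ln(\sigma_1/\sigma_0)$. By (3), for a fresh literal $l$, replacing $u$ by $u\wedge l$ gains
$$\sigma_0u_0(1-l_0)-\sigma_1u_1(1-l_1)=\sigma_0u_0(1-l_0)\big(1-e^{r+\alpha(u)-\beta(l)}\big),\tag{4}$$
and replacing $u$ by $u\vee l$ gains
$$\sigma_1(1-u_1)l_1-\sigma_0(1-u_0)l_0=\sigma_1(1-u_1)l_1\big(1-e^{-r+\beta(u)-\alpha(l)}\big).\tag{5}$$
Define
$$\Delta_\wedge=\beta^*-\alpha(u)-r,\qquad\Delta_\vee=\alpha^*-\beta(u)+r,\qquad\Delta=\max\{\Delta_\wedge,\Delta_\vee\}.$$
By (W4), $\Delta_\wedge+\Delta_\vee=\alpha^*+\beta^*-\lambda(u)\ge\eta\gamma$, so $\Delta\ge\eta\gamma/2$. We also have $\Delta\ge|r|-\gamma$. Hence
$$|r|+\gamma\le\Delta+2\gamma\le5\Delta/\eta.$$

Suppose that $\Delta=\Delta_\wedge$. Then $r\le\beta^*-\alpha(u)\le2\gamma\le2$, so $\sigma_0\ge e^{-2}\sigma$. We insert an AND with a fresh literal satisfying $\beta(l)\ge\beta^*$, and use (4). If instead $\Delta=\Delta_\vee$, then in the same way $-r\le2$ and $\sigma_1\ge e^{-2}\sigma$. We insert an OR with a fresh literal satisfying $\alpha(l)\ge\alpha^*$, and use (5). In both cases the gain is at least
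$$e^{-2}\eta^2\sigma(1-e^{-\Delta})\ge\frac{\eta^2\sigma}{2e^2}\min\{1,\Delta\}\ge\frac{\eta^3\sigma}{10e^2}\min\{1,|r|+\gamma\}.$$
Since $W(u)=\sigma(1-e^{-|r|}+\gamma)\le2\sigma\min\{1,|r|+\gamma\}$ and $20e^2<150$, this is at least $cW(u)$.

For (I2), insert a fresh good literal $l$ at the root. The gains for AND and OR are, respectively,
$$X_0\operatorname{adv}(l)-(1-l_1)\operatorname{adv}(X)\qquad\text{and}\qquad(1-X_0)\operatorname{adv}(l)-l_1\operatorname{adv}(X).$$
Use AND if $X_0\ge1/2$, and OR otherwise. By (1), the gain is at least $\eta^2\gamma/4-c\gamma\ge c\gamma$. ∎

For subtree mutation we use small amplifiers. For $0<\xi\le1$, call a skeleton an *upper $\xi$-amplifier* if there is a set containing at least a $\xi$ fraction of the literals such that every independent tree $g$ obtained by labelling the skeleton from this set satisfies
$$\operatorname{adv}(g)\ge\operatorname{adv}(l)+\xi\gamma\quad\text{and}\quad g_1\ge l_1+\xi\qquad\text{for all }l\in L.$$
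A *lower $\xi$-amplifier* is defined in the same way, with $g_0\le l_0-\xi$ as the second condition.

**Lemma 3.** *If a subtree mutation can generate both an upper and a lower $\xi$-amplifier, then it is $c$-improving for some $c$ depending only on $\xi$ and the operator.*

*Proof.* Let $\pi$ be the smallest positive probability of a skeleton. If $m\le cn/D$ and $(k+1)c\le\xi/2$, then at most a $\xi/2$ fraction of the literals fail to be fresh, even after $k$ further leaves have been drawn. So, with probability at least $\pi(\xi/2)^k/(2m)$, a given node is replaced by a given amplifier, labelled from its set, and the result is independent. For small $c$, this probability is at least $c/m$.

By (3), the gain from replacing a leaf $u$ by $g$ can be written in either of the forms
$$(\sigma_1-\sigma_0)(g_1-u_1)+\sigma_0\big(\operatorname{adv}(g)-\operatorname{adv}(u)\big),$$
$$(\sigma_0-\sigma_1)(u_0-g_0)+\sigma_1\big(\operatorname{adv}(g)-\operatorname{adv}(u)\big).$$
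Use the upper amplifier if $\sigma_1\ge\sigma_0$, and the lower one otherwise. The gain is at least
$$\xi\big(|\sigma_1-\sigma_0|+\gamma\min\{\sigma_0,\sigma_1\}\big)\ge\xi W(u)/2.$$
This proves (I1) for $c\le\xi/2$.

Some literal has non-negative advantage, so a labelled amplifier has advantage at least $\xi\gamma$. If $\operatorname{adv}(X)\le c\gamma$, replacing the whole tree by it gains at least $(\xi-c)\gamma\ge c\gamma$. This proves (I2). ∎

Amplifiers of constant size always exist. We use a variant of the tribes function of Ben-Or and Linial (1985).

**Lemma 4.** *For every $\eta$ there are $K(\eta)$ and $\xi(\eta)>0$ such that every $(\gamma,\eta,D)$-weak distribution has upper and lower $\xi(\eta)$-amplifiers with at most $K(\eta)$ leaves.*

*Proof.* By duality, it suffices to construct an upper amplifier. Let
$$h=\ln(2/\eta)>1,\qquad w=\lceil33e^{8h}/\eta^2\rceil,\qquad J=\lceil w\lg(1/\eta)\rceil.$$
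Cover $[\eta,1]$ by $J$ intervals $[z,2^{1/w}z]$ with $\eta\le z\le1$. For one of them, the good literals with $l_1\in[z,2^{1/w}z]$ form at least an $\eta/J$ fraction of $L$. Let $g$ be an independent tree over these literals that is a disjunction of $N=\lceil hz^{-w}\rceil$ conjunctions of $w$ literals each. Then $h\le Nz^w\le2h$, and $g$ has at most $2hw\eta^{-w}$ leaves.

Each conjunction $v$ satisfies $z^w\le v_1\le2z^w$ and $v_1\le(1-\eta)^w\le1/2$. Thus $-\ln(1-v_1)\in[z^w,4z^w]$. Summing over the conjunctions shows that $H=-\ln(1-g_1)$ lies in $[h,8h]$. In particular, $g_1\ge1-\eta/2$.

By (1), every good literal has $l_1/l_0\ge1+\eta^2\gamma/2$. So $v_0\le v_1/(1+\zeta)$, where $\zeta=w\eta^2\gamma/2$. By the convexity of $t\mapsto-\ln(1-t)$, we get $-\ln(1-g_0)\le H/(1+\zeta)$, and therefore
$$\operatorname{adv}(g)\ge e^{-H/(1+\zeta)}-e^{-H}.$$
If $\zeta\ge32h$, this is at least $e^{-1/4}-1/4\ge1/2\ge\gamma/2$. Otherwise it is at least
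$$e^{-H}\frac{H\zeta}{1+\zeta}\ge\frac{e^{-8h}\zeta}{33}\ge\frac\gamma2.$$
Every literal has $l_1\le1-\eta$ and $\operatorname{adv}(l)\le\gamma/4$. Hence $\xi=\eta/J\le\eta/2$ has the required properties. ∎

We can now state our main result.

**Theorem 4.** *Fix $\eta$, and consider either*

- *(A) RLS-GP on a diverse $(\gamma,\eta,D)$-weak distribution, or*
- *(B) Subtree-GP with a $K(\eta)$-rich operator on any $(\gamma,\eta,D)$-weak distribution,*

*with a size limit $\ell\ge n$ and exact evaluation. There is a constant $C\ge1$, depending only on $\eta$ and the operator, with the following property. If $\varepsilon,\delta\in(0,1/4]$,*
$$T\ge\Big(\frac{\ln(1/\varepsilon)}{\gamma\delta}\Big)^C\qquad\text{and}\qquad n\ge\frac{CDT^2}{\delta},\tag{6}$$
*then with probability at least $1-\delta$ the generalisation error of $X^T$ is at most $\varepsilon$.*

We prove it through a lemma that tolerates inexact comparisons, so that we can reuse it in the next section. An iteration is *$\tau$-faulty* if it rejects an offspring with $R(X')<R(X)-\tau$ or accepts one with $R(X')>R(X)+\tau$.

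**Lemma 5.** *Let the mutation operator be $c$-improving, let $0<\varepsilon\le1/4$ and $T\ge1$, and put*
$$\kappa=\frac{c^3}{12k},\qquad\tau=\frac{c^2\varepsilon\gamma}{24kT^2}.$$
*The probability that none of the first $T$ iterations is $\tau$-faulty and $X^T$ has generalisation error above $\varepsilon$ is at most*
$$\frac{4\ln(1/\varepsilon)}{\gamma T^\kappa}+\frac{k^2DT^2}{cn}.$$

*Proof.* We may assume that $kT\le cn/D$, as otherwise the bound exceeds 1. A *collision* occurs when the algorithm draws a literal whose variable is equal or adjacent to one drawn earlier. The probability of a collision in $T$ iterations is at most $(kT)^2D/n$. Until one occurs, all trees are independent.

Let $M_t=\min_{j\le t}R(X^j)$. Set $Z_t=\infty$ if a collision or a faulty iteration has occurred by time $t$, if $M_t\le\varepsilon$, or if $t>T$. Otherwise, set
$$Z_t=\gamma+\ln(1/M_t).$$
This process never decreases. By (1), $M_1\le1+\gamma/4$, so $Z_1\ge\gamma/2$.

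Consider a history up to time $t<T$ with $Z_t<\infty$. The current tree $X$ is independent and has $m\le kt$ leaves. No iteration has been faulty, so $R=R(X)$ satisfies $M_t\le R\le M_t+\tau T$. Let $\Phi(R)=R(\gamma+\ln(1/R))$.

We claim that there are at most $m$ disjoint events, each of probability at least $c/m$, on which the mutation gains at least $G_i$, where
$$\sum_iG_i\ge\frac{c^2}3\,\Phi(R).\tag{7}$$
Suppose first that $\operatorname{adv}(X)>c\gamma$. Then $\ln(1/R)\ge1-R>c\gamma$, so $\Phi(R)\le(2/c)R\ln(1/R)$. We take the events of (I1), whose gains sum to at least $cR\ln(1/R)$ by Lemma 1. If instead $\operatorname{adv}(X)\le c\gamma$, then $\Phi(R)\le2\gamma+(1-R)\le3\gamma$, and the single event of (I2) suffices. This proves the claim.

Let $d_i=\max\{0,G_i-\tau T\}/M_t$. If the $i$-th event occurs and $d_i>0$, then either the iteration is faulty, or the offspring is accepted and $M_{t+1}\le(1-d_i)M_t$. So $Z_{t+1}\ge Z_t+d_i$ always holds on this event.

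Since $\Phi'\ge-2$ on $(0,2]$, we have $\Phi(R)\ge\Phi(M_t)-2\tau T=M_tZ_t-2\tau T$. By (7),
$$M_t\sum_id_i\ge\frac{c^2}3(M_tZ_t-2\tau T)-k\tau T^2\ge\frac{c^2}3M_tZ_t-2k\tau T^2\ge\frac{c^2}6M_tZ_t.$$
The last step uses $M_tZ_t\ge\varepsilon\gamma/2$ and the definition of $\tau$.

We apply Theorem 3 with $p=c/k$, $\rho=c^2/6$ and $z_0=\gamma/2$. A finite $Z_T$ is at most $1+\ln(1/\varepsilon)\le2\ln(1/\varepsilon)$. Hence
$$\Pr[Z_T<\infty]\le\frac{4\ln(1/\varepsilon)}{\gamma T^\kappa}.$$
If $Z_T=\infty$ without a collision or a faulty iteration, then $R(X^T)\le\varepsilon+\tau T\le2\varepsilon$. The generalisation error is then at most $\varepsilon$. ∎

*Proof of Theorem 4.* The operator is $c$-improving for a constant $c$, by Lemma 2 in setting (A) and by Lemmas 3 and 4 in setting (B). Take $C\ge\max\{3/\kappa,\,3k^2/c\}$. Then (6) implies $kT\le n\le\ell$, so the size limit never causes a rejection. With exact evaluation, no iteration is therefore faulty.

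The number $B=\ln(1/\varepsilon)/(\gamma\delta)$ exceeds 4, so $T^\kappa\ge B^3\ge12B$. Together with the bound on $n$ in (6), this makes each of the two terms in Lemma 5 at most $\delta/3$. ∎

The tree $X^T$ has at most $kT$ leaves. For $D=1$ and constant $\delta$, Theorem 2 thus shows that the runtime is optimal up to the value of the exponent.

## 4 Training sets of polynomial size

Exact evaluation is not available in practice. We now let the algorithm compare parent and offspring by their errors on a training set of $s$ independent examples. We also allow the examples to be labelled by a Boolean target function that almost always agrees with the class.

**Theorem 5.** *Consider setting (A) or (B) of Theorem 4, and assume (6) with a sufficiently large constant $C$. Let the examples be labelled by $y$, or by a function $f(x)$ with $\Pr[f(x)\ne y]\le\varepsilon\gamma/(CT^2)$. Suppose that the error with respect to these labels is measured exactly, or on a training set of*
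$$s\ge\frac{CT^5\ln n}{\varepsilon^2\gamma^2}$$
*examples that is drawn either once or afresh in each iteration. Then with probability at least $1-\delta$, the generalisation error of $X^T$ is at most $\varepsilon$, and its error with respect to the labels is at most $2\varepsilon$.*

To prove this theorem, we only need to rule out faulty iterations. Let $\tau$ be as in Lemma 5.

**Lemma 6.** *In the setting of Theorem 5, with probability at least $1-1/n$, none of the first $T$ iterations is $\tau$-faulty.*

*Proof.* There are at most $4^{m-1}2^{m-1}(2n)^m$ trees with $m$ leaves, and so at most $(16n)^{kT}$ trees with at most $kT$ leaves. Fix one tree and one training set. By Hoeffding's inequality, the fraction of errors differs from its expectation by more than $\tau/8$ with probability at most $2e^{-s\tau^2/32}$. A union bound over all these trees and at most $T$ training sets gives a failure probability of at most
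$$2T(16n)^{kT}e^{-s\tau^2/32}.$$
Since $s\tau^2\ge Cc^4T\ln n/(24k)^2$, this is at most $1/n$ for large $C$.

Also for large $C$, the labels differ from $y$ with probability at most $\tau/8$. So, outside the failure event, every measured error of a tree $X$ is within $\tau/4$ of $R(X)/2$. The same holds with certainty under exact evaluation. Two trees whose values of $R$ differ by more than $\tau$ are then strictly and correctly ordered. As before, the size limit causes no rejection. ∎

*Proof of Theorem 5.* Each mutation uses randomness independent of the training sets. Lemma 5 therefore applies when a fixed training set is treated as part of the history. Its two terms are at most $\delta/3$ each, as in the proof of Theorem 4. By Lemma 6 and (6), a faulty iteration occurs with probability at most $1/n\le\delta/3$. Finally, the labels differ from $y$ with probability at most $\varepsilon$, which gives the bound of $2\varepsilon$. ∎

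## 5 Evolving majority

We now apply these results to the target $\mathrm{MAJ}_n$, which is true when more than half of its inputs are true. Under $\mu_{q,\theta}$, the expected fraction of true inputs is $1/2+\theta$ in one class and $1/2-\theta$ in the other.

**Theorem 6.** *Fix $q\in(0,1/2]$. Consider RLS-GP if $q<1/2$, and Subtree-GP with any 3-rich operator if $q=1/2$, with a size limit $\ell\ge n$. There are constants $a,\theta_0>0$ such that the following holds for every constant $b>0$, all sufficiently large even $n$, and all $\theta\in[n^{-a},\theta_0]$.*

*Let the inputs be drawn from $\mu_{q,\theta}$ and labelled by $\mathrm{MAJ}_n$. With probability at least $1-n^{-a}$, the program obtained after $\lceil n^{1/3}\rceil$ iterations differs from $\mathrm{MAJ}_n$ on a random such input with probability at most*

- *$\exp(-n^a)$, if the error is measured exactly;*
- *$n^{-b}$, if it is measured on fixed or resampled training sets of size $s\ge n^{2b+2}$.*

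*Proof.* All positive literals have the same log-odds ratio
$$\gamma=\ln\frac{(q+\theta)(1-q+\theta)}{(q-\theta)(1-q-\theta)}.$$
For small $\theta_0$, we have $8\theta\le\gamma\le1$.

Suppose that $q<1/2$. Take $\eta=\min\{q,1-2q\}/2$ and $\theta_0\le\eta/2$. The distribution is then $(\gamma,\eta,1)$-weak. Let $\alpha^*=\beta^*=(1-q-\theta)\gamma$. By (2), the positive literals of the first half have $\alpha(l)\ge\alpha^*$, and those of the second half have $\beta(l)\ge\beta^*$. Each group is a quarter of $L$, and
$$\alpha^*+\beta^*-\gamma=(1-2q-2\theta)\gamma\ge\eta\gamma.$$
So the distribution is diverse, and we are in setting (A).

Suppose that $q=1/2$. Take $\eta=1/4$ and $\theta_0=1/32$, so that $\gamma\le9\theta$. We use the two three-leaf trees that also serve as building blocks in Papadimitriou et al. (2016). The tree $g=x_i\wedge(x_j\vee x_h)$ on distinct variables is true with probability $2z^2-z^3$ when each variable is true with probability $z$. Hence
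$$g_0\le3/8,\qquad\operatorname{adv}(g)=5\theta/2-2\theta^3\ge2\theta+\gamma/36.$$
Every literal has $l_0\ge15/32$ and $\operatorname{adv}(l)\le2\theta$, so this skeleton is a lower $(1/36)$-amplifier. By duality, the skeleton of $x_i\vee(x_j\wedge x_h)$ is an upper one. By Lemma 3, the operator is $c$-improving for a constant $c$. The proofs of Theorems 4 and 5 use settings (A) and (B) only through this property, so both theorems apply here too.

In either case, let $C$ be the constant of Theorem 5, and set $a=1/(9C)$, $\delta=n^{-a}$ and $T=\lceil n^{1/3}\rceil$. Let $\varepsilon$ be half of the claimed error bound. For large $n$ we have $\ln(1/\varepsilon)\le2n^a$, and so $\ln(1/\varepsilon)/(\gamma\delta)\le n^{3a}$. Since $a\le1/9$, both conditions in (6) hold. By Hoeffding's inequality,
$$\Pr[\mathrm{MAJ}_n(x)\ne y]\le e^{-2\theta^2n}\le\exp(-2n^{7/9})\le\frac{\varepsilon\gamma}{CT^2}.$$
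For $\varepsilon=n^{-b}/2$, the required training set size is $O(n^{5/3+2a+2b}\log n)=o(n^{2b+2})$. Theorem 5 now gives both claims. ∎

For $\theta=n^{-a}$, Theorem 2 shows that the evolved programs have $\Omega(n^{2a})$ leaves and alternation depth $\Omega(\log n/\log\log n)$. It also shows that a disjunctive or conjunctive normal form of the same quality needs size $\exp(\Omega(n^a))$.

## 6 Conclusion

We have shown that mutation and selection on AND/OR trees can combine many weak, conditionally independent variables into an accurate classifier. Given sufficiently many variables, the number of iterations is polynomial in $1/\gamma$ and $\log(1/\varepsilon)$. This holds for RLS-GP when the variables are diverse, and for sufficiently rich subtree mutation without that assumption. The analysis does not track the shape of the tree and needs no bloat control. Lemma 1 guarantees enough improvements in every independent tree, even if the tree grows in each iteration.

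Several questions remain open. The first is whether RLS-GP solves the coin problem in polynomial time; by Theorem 1, a proof would have to exploit moves that leave the error unchanged. The second is the true exponent of the runtime, which our constants probably overestimate greatly. The third is what happens once variables occur repeatedly in the tree. Our results do not cover majority under the uniform distribution, where the margin is of order $n^{-1/2}$, and that case would require a version of Lemma 1 for formulas that are not read-once.
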